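\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[textwidth=16cm, textheight=24cm, marginratio=1:1]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Irreversibility of\\ Structure Tensors of Non-Semisimple Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wojtala proved that over an algebraically closed field one cannot obtain $\omega=2$ by restricting powers of structure tensors of non-semisimple modules of bounded dimension. We give a short proof of this theorem. In suitable bases all slices of such a tensor, except the identity, have zero first column and zero last row, and a counting argument does the rest. For a non-semisimple module of dimension $n$ over the polynomial ring in $n-1$ variables, the proof bounds the asymptotic slice rank by $n-\frac1{18}$, in every characteristic.
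\end{abstract}

\section{Introduction}
\label{section-introduction}

The exponent $\omega$ of matrix multiplication is conjectured to be $2$. V.~Strassen showed that $\omega<2.81$ \cite{Str69}, and D.~Coppersmith and S.~Winograd that $\omega<2.376$ \cite{CW}. Recent preprints reach $\omega\le 9/4$ with the help of polynomial multiplication tensors of unbounded size \cite{OpenAI,DLSW}.

A classical way to bound $\omega$ is to fix a tensor and to find large matrix multiplications inside its powers. M.~Christandl, P.~Vrana and J.~Zuiddam showed that a bound found in this way is at least twice the irreversibility of the starting tensor \cite{CVZ}, and J.~Alman independently obtained a similar barrier \cite{Alman}. M.~Bl\"aser and V.~Lysikov used irreversibility to rule out non-semisimple complex algebras of bounded dimension as a source of $\omega=2$ \cite{BL}. M.~Wojtala then proved the corresponding theorem for modules over polynomial rings \cite[Theorem 1]{Woj}.

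The purpose of this paper is to give a simpler proof of Wojtala's theorem. The proof also gives an explicit barrier that depends only on the dimension.

\begin{theorem}
\label{thm-main}
Let $\K$ be an algebraically closed field of any characteristic. Let $t$ be isomorphic to the structure tensor of a non-semisimple $\K[x_1,\ldots,x_{n-1}]$-module of dimension $n$. Then every upper bound on $\omega$ obtained by arbitrary restrictions from powers of $t$ is at least
\[ 2+\frac{1}{9n\ln n}. \]
In particular, such tensors with bounded $n$ cannot prove $\omega=2$ in this way.
\end{theorem}

As in \cite[Corollary 2]{Woj}, there is a consequence for tensors of minimal border rank.

\begin{corollary}
\label{cor-main}
Over the same fields, the conclusion of Theorem~\ref{thm-main} holds for every $1_{V_1}$-generic tensor $t\in\K^n\otimes\K^n\otimes\K^n$ of border rank $n$ and rank greater than $n$.
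\end{corollary}

The proof in \cite{Woj}, which is the only earlier one we know, filters the module and the space of affine forms by the powers of a nilradical. It shows that the second filtration is non-trivial by means of Artinian rings, Nakayama's lemma, the Chinese Remainder Theorem and the Nullstellensatz. It then quotes the slice rank estimate for block tensors \cite[Theorem 22]{BL} and makes the result uniform by a finiteness argument.

Our proof needs none of these steps. We single out just two vectors: the first and the last one in a triangular basis of one indecomposable summand. They give the same pattern of zeros for all non-semisimple modules, namely one column and one row (Lemma~\ref{lemma-corners}). One choice of weights, $\frac32,\frac23,\frac23$, then bounds the slice rank of all powers of all these tensors. Beyond linear algebra we quote only the slice rank of a diagonal tensor and the asymptotic subrank of matrix multiplication. The earlier proof rests on these two facts as well.

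The pattern of zeros is not new. It is the pair of \emph{corner terms} of J.~Alman and V.~Vassilevska Williams, who derived from it a barrier for monomial degenerations and applied it to generalized Coppersmith--Winograd tensors \cite[Corollary 5.1]{AVW}. Alman extended their tools to slice rank \cite{Alman}. Our count is a form of the argument that originates in the solution of the cap set problem \cite{EG,Tao,ST,BCC}. What we add is the observation that every non-semisimple module has two corner terms after a change of bases, and the resulting bound $n-\frac1{18}$ on the asymptotic slice rank.

\section{Definitions}
\label{section-definitions}

Throughout, $\K$ is algebraically closed, $S=\K[x_1,\ldots,x_{n-1}]$, and $S_{\le1}=\spn(1,x_1,\ldots,x_{n-1})$. An $S$-module $M$ of dimension $n$ is an $n$-dimensional $\K$-vector space on which the $x_i$ act as commuting operators. It is \emph{semisimple} if it is a direct sum of simple modules. Commuting operators on a non-zero finite-dimensional space over $\K$ have a common eigenvector, and are upper triangular in a common basis. Hence $M$ is semisimple exactly when it is a direct sum of one-dimensional submodules.

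The \emph{structure tensor} $\sigma_M\in S_{\le1}^*\otimes M^*\otimes M$ is the tensor of the multiplication $S_{\le1}\times M\to M$. For any bases $y_0,\ldots,y_{n-1}$ of $S_{\le1}$ and $e_1,\ldots,e_n$ of $M$ we have
\[ \sigma_M=\sum_{i,j} y_i^*\otimes e_j^*\otimes y_ie_j . \]
Its slices along the first factor are the matrices of the operators $y_i$.

\begin{example}
\label{example-W}
For $M=\K[x_1]/(x_1^2)$ take $(y_0,y_1)=(1,x_1)$ and $(e_1,e_2)=(x_1,1)$. Then $\sigma_M$ is
\[ W=y_0^*\otimes e_1^*\otimes e_1+y_0^*\otimes e_2^*\otimes e_2+y_1^*\otimes e_2^*\otimes e_1 . \]
Only the first term contains $e_1^*$, only the second contains $e_2$, and the two share the factor $y_0^*$. These are the corner terms.
\end{example}

Let $t\in V_1\otimes V_2\otimes V_3$. Its \emph{support} in given bases is the set of triples of indices with non-zero coefficient. We call $s$ a \emph{restriction} of $t$, and write $t\ge s$, if $s=(\phi_1\otimes\phi_2\otimes\phi_3)t$ for some linear maps $\phi_1,\phi_2,\phi_3$. We write $\langle r\rangle=\sum_{i=1}^r e_i\otimes e_i\otimes e_i$ for the diagonal tensor and $\langle m,m,m\rangle$ for the tensor of $m\times m$ matrix multiplication.

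The \emph{rank} $R(t)$ is the least $r$ with $\langle r\rangle\ge t$, and the \emph{subrank} $Q(t)$ is the greatest $r$ with $t\ge\langle r\rangle$. The \emph{slice rank} $SR(t)$ is the least number of summands needed to write $t$ as a sum of tensors, each a product of a vector from one factor and a tensor from the other two. For $F\in\{R,Q,SR\}$ we put $\widetilde F(t)=\limsup_{N} F(t^{\otimes N})^{1/N}$. For $R$ and $Q$ this is a limit, by Fekete's lemma. The \emph{border rank} of $t$ is the least $r$ such that $t$ lies in the Zariski closure of the tensors of rank at most $r$. We call $t$ \emph{$1_{V_1}$-generic} if some linear combination of its slices along $V_1$ is an invertible matrix.

We use two published facts, both valid over every field.
\begin{itemize}
\item[(A)] $SR(\langle r\rangle)=r$ (\cite[Lemma 1]{Tao}, \cite[Lemma 4.7]{BCC}). Restrictions do not increase slice rank, so $Q(t)\le SR(t)$ and $\widetilde Q(t)\le\widetilde{SR}(t)$.
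\item[(B)] $\widetilde Q(\langle m,m,m\rangle)=m^2$ (\cite{Str88}, see also \cite[Equation (7)]{CVZ}).
\end{itemize}

A restriction $t^{\otimes N}\ge\langle m,m,m\rangle$ proves that $m^\omega\le\widetilde R(t)^N$. So the best \emph{bound on $\omega$ obtained by arbitrary restrictions from powers of $t$} is
\[ \omega_t=\inf\left\{\frac{N\ln\widetilde R(t)}{\ln m}\;\middle|\; N\ge1,\ m\ge2,\ t^{\otimes N}\ge\langle m,m,m\rangle\right\}. \]
This is the quantity $\omega(\langle2\rangle,t)\,\omega(t,\langle2,2,2\rangle)$ of \cite{CVZ}, to which the theorem of \cite{Woj} refers. The \emph{irreversibility} of $t$ is $\mathbf i(t)=\ln\widetilde R(t)/\ln\widetilde Q(t)$, read as $\infty$ if $\widetilde Q(t)=1$. By (B), a restriction as above forces $m^2\le\widetilde Q(t)^N$. This gives the barrier of \cite[Theorem 9]{CVZ}:
\begin{equation}
\label{eq-barrier}
\omega_t\ge 2\,\mathbf i(t).
\end{equation}

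\section{Irreversibility of Non-Semisimple Modules}
\label{section-main-part}

We first deduce the corollary from the theorem. The reduction is the one in \cite{Woj}. We include the proof of Strassen's commutativity equations \cite{Str83}, on which it is based.

\begin{proof}[Proof of Corollary~\ref{cor-main}]
The slices $X_0,\ldots,X_{n-1}$ of an $n\times n\times n$ tensor of rank at most $n$ have the form $X_i=UD_iV$, where all matrices are $n\times n$ and the $D_i$ are diagonal. Therefore
\[ X_i\adj(X_0)X_j=\det(UV)\cdot UD_i\adj(D_0)D_jV=X_j\adj(X_0)X_i . \]
The equality of the outer terms is a polynomial condition, so it also holds in border rank $n$. As $t$ is $1_{V_1}$-generic, we can choose bases in which $X_0$ is the identity. Then $X_1,\ldots,X_{n-1}$ commute, so they define a module $M$ with $\sigma_M\simeq t$. If $M$ were semisimple, the $X_i$ would be diagonal in a common basis and $R(t)$ would be at most $n$. Hence Theorem~\ref{thm-main} applies.
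\end{proof}

From now on $M$ is a non-semisimple $S$-module of dimension $n$; in particular $n\ge2$. Theorem~\ref{thm-main} will follow from the next estimate.

\begin{theorem}
\label{thm-slice-rank}
For every $N\ge1$ we have $SR(\sigma_M^{\otimes N})\le 3\left(n-\frac1{18}\right)^N$.
\end{theorem}

All that we need to know about modules is contained in one lemma.

\begin{lemma}
\label{lemma-corners}
There are bases $y_0=1,y_1,\ldots,y_{n-1}$ of $S_{\le1}$ and $e_1,\ldots,e_n$ of $M$ such that the matrices of $y_1,\ldots,y_{n-1}$ have zero first column and zero last row.
\end{lemma}

\begin{proof}
Write $M$ as a direct sum of indecomposable submodules. They are not all one-dimensional, so $M=L\oplus L'$ with $L$ indecomposable of dimension $d\ge2$. The generalized eigenspaces of $x_i$ on $L$ are submodules whose direct sum is $L$. Hence $x_i$ has a single eigenvalue $\lambda_i$ on $L$. Put $y_i=x_i-\lambda_i$ for $i\ge1$.

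Choose a basis $v_1,\ldots,v_d$ of $L$ in which these commuting operators are upper triangular. Their diagonals are zero, so for $i\ge1$
\[ y_iv_1=0 \qquad\text{and}\qquad y_iM\subseteq\spn(v_1,\ldots,v_{d-1})\oplus L' . \]
As $e_1,\ldots,e_n$ take $v_1,\ldots,v_{d-1}$, then a basis of $L'$, and finally $v_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-slice-rank}]
We use the bases from Lemma~\ref{lemma-corners}. Give the indices of the three factors the weights $a_i$ $(0\le i\le n-1)$ and $b_j,c_k$ $(1\le j,k\le n)$, where
\[ a_0=\tfrac32,\qquad b_1=\tfrac23,\qquad c_n=\tfrac23, \]
and all other weights are $1$. Suppose that $(i,j,k)$ is in the support of $\sigma_M$, that is, $e_k$ occurs in $y_ie_j$. If $i\ge1$, then $j\ne1$ and $k\ne n$ by the lemma. If $i=0$, then $j=k$, so at most one of $b_j,c_k$ equals $\frac23$. In both cases
\begin{equation}
\label{eq-weights}
a_ib_jc_k\ge1 .
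\end{equation}

The total weights of the three factors are $n+\frac12$, $n-\frac13$ and $n-\frac13$. Their arithmetic mean is $\rho=n-\frac1{18}$, so their product is at most $\rho^3$. Dividing the weights by these totals, we get probability distributions $p,q,r$ with $p_iq_jr_k\ge\rho^{-3}$ on the support of $\sigma_M$.

The indices of $\sigma_M^{\otimes N}$ are words of length $N$, and we extend $p,q,r$ to words as product distributions. A triple of words $(I,J,K)$ in the support of $\sigma_M^{\otimes N}$ lies in the support of $\sigma_M$ at every position, so
\[ p_I\,q_J\,r_K\ge\rho^{-3N}. \]
Call a word \emph{heavy} if its probability is at least $\rho^{-N}$. Then every triple in the support contains a heavy word, and each of the three factors has at most $\rho^N$ heavy words. Assign every non-zero term of $\sigma_M^{\otimes N}$ to one of its heavy words. The terms assigned to a given word of a given factor share a basis vector, so their sum has slice rank at most one. There are at most $3\rho^N$ such sums.
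\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We may assume that $t=\sigma_M$. Theorem~\ref{thm-slice-rank} and (A) give $\widetilde Q(t)\le\widetilde{SR}(t)\le n-\frac1{18}$. One slice of $t^{\otimes N}$ is the identity matrix of size $n^N$, so $\widetilde R(t)\ge n$. Since $0<\ln(n-\frac1{18})\le\ln n-\frac1{18n}$, we get
\begin{equation}
\label{eq-irreversibility}
\mathbf i(t)\ge\frac{\ln n}{\ln\left(n-\frac1{18}\right)}\ge1+\frac1{18n\ln n}.
\end{equation}
By \eqref{eq-barrier} we have $\omega_t\ge2+1/(9n\ln n)$. The infimum of $\omega_t$ over all such tensors with $2\le n\le n_0$ is therefore at least $2+1/(9n_0\ln n_0)>2$.
\end{proof}

\begin{remark}
Since \eqref{eq-irreversibility} bounds the irreversibility itself, the same barrier holds when powers of $t$ are restricted to direct sums of copies of a square matrix multiplication tensor and Sch\"onhage's $\tau$-theorem is applied; see \cite[Theorem 10]{CVZ}.
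\end{remark}

\section{Size of the gap}
\label{section-gap}

We have not optimized the constant $\frac1{18}$, and a particular module may admit a much better bound. As a bound for all non-semisimple modules of dimension $n$, however, \eqref{eq-irreversibility} has the right order of magnitude.

\begin{example}
Let $n\ge3$ and let $M$ be the algebra $\K[x]/(x^2)\times\K^{n-2}$. Choose a basis $1,g_1,\ldots,g_{n-1}$ of $M$ and let $x_i$ act as multiplication by $g_i$. This module is not semisimple, and $\sigma_M\simeq W\oplus\langle n-2\rangle$ with $W$ from Example~\ref{example-W}. Since $\langle3\rangle\ge W\ge\langle1\rangle$, we have $\langle n+1\rangle\ge\sigma_M\ge\langle n-1\rangle$. Thus
\[ \widetilde{SR}(\sigma_M)\ge n-1
\qquad\text{and}\qquad
\mathbf i(\sigma_M)\le\frac{\ln(n+1)}{\ln(n-1)}=1+O\!\left(\frac1{n\ln n}\right). \]
In particular, $\frac1{18}$ cannot be replaced in Theorem~\ref{thm-slice-rank} by a number greater than $1$.
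\end{example}

\begin{thebibliography}{99}

\bibitem{Alman}
J.~Alman, \emph{Limits on the universal method for matrix multiplication}, Theory of Computing 17(1) (2021), 1--30.

\bibitem{AVW}
J.~Alman and V.~Vassilevska Williams, \emph{Limits on all known (and some unknown) approaches to matrix multiplication}, FOCS 2018. Numbering as in arXiv:1810.08671.

\bibitem{BL}
M.~Bl\"aser and V.~Lysikov, \emph{Slice rank of block tensors and irreversibility of structure tensors of algebras}, MFCS 2020, LIPIcs 170, 17:1--17:15.

\bibitem{BCC}
J.~Blasiak, T.~Church, H.~Cohn, J.~A.~Grochow, E.~Naslund, W.~F.~Sawin and C.~Umans, \emph{On cap sets and the group-theoretic approach to matrix multiplication}, Discrete Analysis 2017:3.

\bibitem{CVZ}
M.~Christandl, P.~Vrana and J.~Zuiddam, \emph{Barriers for fast matrix multiplication from irreversibility}, Theory of Computing 17 (2021). Numbering as in arXiv:1812.06952, version of September 2019.

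\bibitem{CW}
D.~Coppersmith and S.~Winograd, \emph{Matrix multiplication via arithmetic progressions}, J. Symbolic Comput. 9 (1990), 251--280.

\bibitem{DLSW}
M.~L.~Do\u{g}an, V.~Lysikov, K.~Sakabe and M.~Walter, \emph{Tensor value and the $9/4$ bound for matrix multiplication}, arXiv:2611.09716 (2026).

\bibitem{EG}
J.~S.~Ellenberg and D.~Gijswijt, \emph{On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression}, Ann. of Math. 185 (2017), 339--343.

\bibitem{OpenAI}
OpenAI, \emph{An upper bound of $9/4$ for the matrix multiplication exponent}, preprint (2026), \texttt{github.com/openai/math}.

\bibitem{ST}
W.~Sawin and T.~Tao, \emph{Notes on the ``slice rank'' of tensors}, blog post, What's New (2016).

\bibitem{Str69}
V.~Strassen, \emph{Gaussian elimination is not optimal}, Numer. Math. 13 (1969), 354--356.

\bibitem{Str83}
V.~Strassen, \emph{Rank and optimal computation of generic tensors}, Linear Algebra Appl. 52/53 (1983), 645--685.

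\bibitem{Str88}
V.~Strassen, \emph{The asymptotic spectrum of tensors}, J. Reine Angew. Math. 384 (1988), 102--152.

\bibitem{Tao}
T.~Tao, \emph{A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound}, blog post, What's New (2016).

\bibitem{Woj}
M.~Wojtala, \emph{Irreversibility of structure tensors of modules}, arXiv:2110.01684 (2021).

\end{thebibliography}

\end{document}
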